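# On the Price of Temporal Decoupling in Decentralized Markov Decision Processes with Temporal Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized Markov Decision Processes (DEC-MDPs) with temporal constraints model agents that cannot communicate and that execute chains of methods with independent random durations. A method that starts before its predecessors finish, or leaves its time window, stops its agent. The scalable algorithms for this model have no guarantee relative to the optimal joint policy. In this paper we show that, in discrete time, such a team can be decoupled at a bounded price. If some joint policy, with unlimited memory, completes a mission with probability $p$, then some timetable of hand-off times splits the mission into independent single-agent problems whose success probabilities multiply to at least $p^{16}$. This holds for any number of agents and any precedence graph, distributions and windows. If each method has one window, a timetable also loses at most 16 times the expected reward lost by an optimal policy. In that case decoupling multiplies a small failure probability by at most $2+o(1)$, and the constant 2 is tight. If the durations are also log-concave, the best timetable for completing the mission can be found in time polynomial in the mission size and the horizon. Without log-concavity, no constant exponent is attainable in polynomial time, assuming the Unique Games Conjecture and P ≠ NP.

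**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Decentralized Markov Decision Process, Temporal Decoupling, Approximation Guarantee

## 1. INTRODUCTION

Teams of rescue crews or planetary rovers often have to respect precedence constraints without being able to tell each other what has been finished. DEC-MDPs can express such problems, but solving general DEC-MDPs is NEXP-complete [6]. Exact algorithms for structured subclasses [2] also handle only small missions.

Beynier and Mouaddib [7] therefore proposed a local search method, OC-DEC-MDP. Marecki and Tambe [15] developed it into Value Function Propagation (VFP), which is faster and corrects an overestimation of opportunity costs. Both algorithms reduce the team problem to single-agent problems linked by a small amount of information. Neither bounds what is lost in this reduction.

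In this context, we study the simplest such link. Before the mission, the agents agree on one time for each method. Its owner will not start it earlier, and the other agents try to finish its predecessors by then. This is a probabilistic form of temporal decoupling [12]. The probability that everybody keeps the agreement is an exact product over the agents, which we call the *certified* success probability. We compare it with the true success probability of the best joint policy in the model of [15], and obtain the following results:

- In every mission, some timetable certifies at least the 16th power of the optimal success probability (Theorem 1).
- With one window per method, a single timetable is within a factor 16 of a given policy's failure probability for all methods at once, and hence for lost reward. The factor tends to 2 as the failure probabilities tend to zero (Theorem 2 and Corollary 1). No smaller factor can be certified (Theorem 4).
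- With one window per method and log-concave durations, the certified probability can be maximized exactly, in time polynomial in the mission size and the horizon (Theorem 3). This covers discretized normal and uniform durations, the two families used in [15]. For general durations, every constant guarantee is Unique-Games-hard to attain (Theorem 5).

To our knowledge, these are the first guarantees against the global optimum of this model that do not deteriorate with the number of agents, methods or constraints.

## 2. MOTIVATING EXAMPLE

Crew 1 is clearing a stairwell. It finishes at minute 10, except that with a small probability $\delta$ it finishes at minute 20. Crew 2 independently reaches the stairwell at minute 20, except that with probability $\delta$ it arrives at minute 10. If crew 2 enters on arrival, the hand-off fails with probability $\delta^2$. Yet whichever hand-off time we announce, one of the crews breaks it with probability at least $\delta$. A timetable therefore cannot just describe a good policy. It has to change the policy.

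Here the change is clear: crew 2 should wait until minute 20. More generally, waiting until one's median starting time ought to be affordable, because half of the original executions were already that late.

Two difficulties remain. First, a crew may take part in hundreds of hand-offs, and we cannot afford a factor 2 for each. Second, if the mission rarely succeeds, its typical starting times say little about the successful executions. If we look only at successful executions, then the crews are no longer independent.

## 3. MODEL DESCRIPTION

We use the model of [15] in discrete time. A mission has a set $M$ of methods and a horizon $\Delta$. The methods are partitioned into chains $M_k$, one for each agent $k$. Method $j$ has a reward $r_j\ge0$ and one or more disjoint windows $[EST,LET]\subseteq[0,\Delta]$. Its duration $d_j$ is a non-negative integer with distribution $p_j$, where all values above $\Delta$ are merged into $\Delta+1$. Durations are independent.

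The precedence constraints include the chains and form an acyclic graph. A constraint $(i,l)$, meaning that $i$ precedes $l$, is a *cross constraint* if $i$ and $l$ belong to different agents. A mission is *single-window* if each method $j$ has just one window $[EST_j,LET_j]$.

Suppose that method $j$ starts at $s_j$ and finishes at $f_j=s_j+d_j$. There are two outcomes:

**Success:** All predecessors of $j$ have succeeded by time $s_j$, and $[s_j,f_j]$ lies in a window of $j$. The team earns $r_j$.

**Failure:** Otherwise the agent stops for good.

An agent that is still running has observed only its own durations. A *policy* therefore gives each integer $s_j\ge 0$ as a function of the earlier durations in the same chain, with $s_j$ no earlier than the previous finish. Starting after $\Delta$ represents giving up. This class contains the memoryless policies of [15]. Randomization would not improve any of the optima below.

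We continue to evaluate $s_j$ and $f_j$ after a failure, as planned times. They are then functions of the agent's own duration vector $\omega_k$. We write $\mu_k$ for the distribution of $\omega_k$, and $\mu=\bigotimes_k\mu_k$.

A *target* is a set $U\subseteq M$ closed under predecessors. All methods of $U$ succeed exactly when the planned times respect all windows and cross constraints within $U$. For a joint policy $\pi$, we denote the probability of this by $P_U(\pi)$, and put $\epsilon_U(\pi)=1-P_U(\pi)$. Let $U_j$ consist of $j$ and its ancestors. Maximizing expected reward is the same as minimizing

$$\mathrm{Loss}(\pi)=\sum_j r_j\,\epsilon_{U_j}(\pi).$$

## 4. SOLUTION TECHNIQUES

### 4.1 Locally Optimal Algorithms

OC-DEC-MDP and VFP alternate between a backward pass over values and a forward pass over probabilities. Both treat the completions of different predecessors as independent, which fails when these share an ancestor. The error bound in [15] concerns the numerical approximation of the propagated functions, and does not compare the resulting policy with an optimal one.

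### 4.2 Timetables

A *timetable* is a vector $\tau\in\mathbb Z_{\ge0}^M$. Given a target $U$, it assigns to each $i\in U$ the *due date*

$$D_i=\min\big(\{\Delta\}\cup\{\tau_l:(i,l)\text{ is a cross constraint},\ l\in U\}\big).$$

An agent *keeps* the timetable on $U$ if each of its methods $i\in U$ is executed inside a window, with $s_i\ge\tau_i$ and $f_i\le D_i$. Let $q_{k,U}(\tau)$ be the largest probability with which agent $k$ can do so. The *certified probability* is

$$q_U(\tau)=\prod_k q_{k,U}(\tau).$$

If all agents keep the timetable, then $U$ succeeds. Their individually optimal policies therefore complete $U$ with probability at least $q_U(\tau)$.

These policies are memoryless and easy to compute. Number the agent's methods in $U$ as $1,\dots,n$. Let $e_j(s)$ be the largest $LET$ among the windows of $j$ with $EST\le s$, or $-1$ if there is none. The function $e_j$ is non-decreasing, and $[s,f]$ lies in a window exactly when $f\le e_j(s)$. Then $q_{k,U}(\tau)=V_1(0)$, where $V_{n+1}=1$ and

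$$V_j(t)=\max_{s\ge\max(t,\tau_j)}\ \sum_{f\le\min(e_j(s),D_j)}p_j(f-s)\,V_{j+1}(f).\tag{1}$$

In a single-window mission, raising $\tau_j$ to $EST_j$ cannot decrease any $q_U$, so there we assume $\tau_j\ge EST_j$. Let $\pi^\tau$ be the joint policy $s_j=\max(f_{j-1},\tau_j)$, with $f_0=0$. It makes every finish as early as the timetable allows. Hence it attains $q_{k,U}(\tau)$ for all agents and all targets at once.

## 5. DECOUPLING AN ARBITRARY MISSION

We first split the risk of one agent into prices, each attached to a starting time and a due date. We then construct a distribution of successful executions that pays a constant fraction of every price. Payment is measured by the relative entropy $\mathrm{KL}$. We use its chain rule and the Gibbs inequality $-\ln\mathbb E_p e^{-\varphi}\le \mathrm{KL}(\eta\|p)+\mathbb E_\eta\varphi$.

### 5.1 Risk Function Propagation

Fix a target, a timetable, and an agent $k$ whose methods in the target are $1,\dots,n$. We write Equation (1) on a logarithmic scale. To keep everything finite, we let a failure pay $e^{-B}$ instead of 0, for a large $B$. Put $G_{n+1}=0$, and for $j=n,\dots,1$ define

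$$G_j^+(f)=\begin{cases}G_{j+1}(f)&\text{if }f\le D_j\\ B&\text{otherwise,}\end{cases}\qquad X_{j,s}=\begin{cases}G_j^+(s+d_j)&\text{if }s+d_j\le e_j(s)\\ B&\text{otherwise,}\end{cases}$$

$$Q_j(s)=-\ln\mathbb E\,e^{-X_{j,s}},\qquad G_j(t)=\min_{s\ge\max(t,\tau_j)}Q_j(s).$$

The *risk functions* $G_j$ and $G_j^+$ are non-decreasing on $\mathbb Z$, with values in $[0,B]$. Let $c_j=G_j(0)$. This is the minimum of $G_j$, and $G_j(t)=c_j$ for all $t\le\tau_j$. Since $X_{j,s}\ge c_{j+1}$, we have $Q_j\ge c_{j+1}$, and so $c_1\ge\dots\ge c_{n+1}=0$. Finally, $e^{-c_1}$ is the optimal expected payoff:

$$e^{-c_1}=q_{k,U}(\tau)+\big(1-q_{k,U}(\tau)\big)e^{-B}.\tag{2}$$

### 5.2 Splitting the Risk Functions

We split a risk function along its *levels* $x\in[0,B)$. For a random variable $X$ with finitely many values in $[0,B]$, let

$$h_X(x)=\frac{\Pr(X>x)}{\mathbb E\,e^{(x-X)^+}}.$$

Increasing $X$ pointwise can only increase $h_X(x)$. The first lemma shows that $h_X$ divides the risk among the levels without overcharging any set of them.

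**Lemma 1.** *Let $A\subseteq[0,B)$ be a finite union of intervals, and let $a(y)$ be the length of $A\cap[0,y)$. Then*

$$-\ln\mathbb E\,e^{-a(X)}\ge\int_A h_X(x)\,dx,$$

*with equality if $A=[0,B)$.*

**Proof.** The function $F(x)=-\ln\mathbb E\,e^{-a(\min(X,x))}$ is continuous and piecewise smooth. It has $F(0)=0$, and $F(B)$ is the left side of the claim. Outside a finite set,

$$F'(x)=\mathbf 1_A(x)\,\frac{\Pr(X>x)}{\mathbb E\,e^{a(x)-a(\min(X,x))}}.$$

Now $a(x)-a(\min(X,x))\le(x-X)^+$, with equality if $A=[0,B)$. Integration proves the claim. ∎

We now prove that these splits can be propagated through a whole chain with no loss.

**Lemma 2.** *There are prices $w_{ji}\ge0$, for $1\le j\le i\le n$, that sum to $c_1$ and have the following property. Take any policy of agent $k$ and any $J\subseteq\{1,\dots,n\}$. Let $\eta$ be a distribution of $\omega_k$ under which, almost surely, methods $1,\dots,n$ respect their windows and $f_i\le D_i$ for all $i\in J$. Then*

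$$\mathrm{KL}(\eta\|\mu_k)\ \ge\sum_{j\le i,\ i\in J}w_{ji}\;\eta(s_j\ge\tau_j).$$

**Proof.**

**Step 1: Labeling the levels.** For $j=n,\dots,1$ we construct a piecewise constant labeling $\ell_j:[0,B)\to\{j,\dots,n\}$. The construction does not depend on the policy, on $J$ or on $\eta$.

Let $\ell^+$ equal $\ell_{j+1}$ below the level $G_{j+1}(D_j)$, and equal $j$ from that level on. For $j=n$ this means $\ell^+\equiv n$. For $s\ge0$ put $b(s)=G_j^+(e_j(s))$, which is non-decreasing in $s$ and at least $c_{j+1}$. For $i\ge j$ define

$$H_i(s)=\int_{\{x<b(s)\,:\ \ell^+(x)=i\}}h_{X_{j,s}}(x)\,dx.$$

The variables $X_{j,s}$ and $G_j^+(s+d_j)$ differ only when both are at least $b(s)$. They therefore have the same $h(x)$ for $x<b(s)$. The second variable is pointwise non-decreasing in $s$, so each $H_i$ is non-decreasing. It is constant for $s>\Delta$. By the equality case of Lemma 1,

$$Q_j(s)=\sum_iH_i(s)+R(s),\qquad\text{where } R(s)=\int_{b(s)}^Bh_{X_{j,s}}(x)\,dx\ge0.$$

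Let $H_i(-1)$ be the length of $\{x<c_{j+1}:\ell^+(x)=i\}$. Since $h_{X_{j,s}}=1$ below $c_{j+1}$, we have $H_i(-1)\le H_i(0)$.

We now build $\ell_j$ from the bottom. Below $c_{j+1}$ it equals $\ell^+$, and hence $\ell_{j+1}$. Then, for $s=0,\dots,\Delta+1$ in turn, we append for each $i$ an interval of length $H_i(s)-H_i(s-1)$ with label $i$. These intervals fit into $[0,B)$ because $Q_j\le B$. Any remaining levels get label $j$. The result has this property:

(∗) For every $s\ge0$ and every $i$, the levels below $\sum_{i'}H_{i'}(s)$ that have label $i$ have total length $H_i(s)$.

Let $w_{ji}$ be the length of $\{x\in[c_{j+1},c_j):\ell_j(x)=i\}$. These prices sum to $c_1$.

**Step 2: Executing one method.** Fix $J$. Let $a_j(y)$ be the length of $\{x<y:\ell_j(x)\in J\}$. Define $a^+$ from $\ell^+$ in the same way, and put $a_{n+1}=0$. Take a starting time $s$ and a distribution $\eta'$ of $d_j$ under which $s+d_j\le e_j(s)$, and also $s+d_j\le D_j$ if $j\in J$. We claim that

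$$a_j(Q_j(s))\le \mathrm{KL}(\eta'\|p_j)+\mathbb E_{\eta'}\,a_{j+1}\big(G_{j+1}(s+d_j)\big).\tag{3}$$

Let $A=\{x<b(s):\ell^+(x)\in J\}\cup[b(s),B)$, and let $a$ be as in Lemma 1. By (∗), Lemma 1 and the Gibbs inequality,

$$a_j(Q_j(s))\le\sum_{i\in J,\ i\ge j}H_i(s)+R(s)=\int_Ah_{X_{j,s}}\le \mathrm{KL}(\eta'\|p_j)+\mathbb E_{\eta'}\,a(X_{j,s}).$$

Write $f=s+d_j$. On the support of $\eta'$ we have $X_{j,s}=G_j^+(f)\le b(s)$, and so $a(X_{j,s})=a^+(G_j^+(f))$. If $f\le D_j$, this equals $a_{j+1}(G_{j+1}(f))$. If $f>D_j$, then $j\notin J$, so it equals $a_{j+1}(G_{j+1}(D_j))\le a_{j+1}(G_{j+1}(f))$. This proves (3).

**Step 3: Summing along the chain.** Let $W_j=\sum_{i\in J,\,i\ge j}w_{ji}=a_j(c_j)-a_j(c_{j+1})$. If $s_j\ge\tau_j$, then $G_j(f_{j-1})\le Q_j(s_j)$. If $s_j<\tau_j$, then $G_j(f_{j-1})=c_j$, while $Q_j(s_j)\ge c_{j+1}$. In both cases

$$a_j(G_j(f_{j-1}))\le a_j(Q_j(s_j))+W_j\,\mathbf 1[s_j<\tau_j].$$

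Apply (3) with $\eta'$ equal to the distribution of $d_j$ under $\eta$, given $d_1,\dots,d_{j-1}$. Take expectations and sum over $j$. The risk terms telescope, and the chain rule gives

$$a_1(c_1)\le \mathrm{KL}(\eta\|\mu_k)+\sum_jW_j\,\eta(s_j<\tau_j).$$

Since $\ell_j=\ell_{j+1}$ below $c_{j+1}$, we have $a_1(c_1)=\sum_jW_j$. The lemma follows. ∎

### 5.3 Decorrelating the Successful Executions

A price is paid when an agent starts late while its successor starts early. Conditioning on success may make this combination very rare. We therefore choose a distribution of successful executions that is penalized for dependence.

For a distribution $\nu$ of $\omega=(\omega_k)_k$ with marginals $\nu_k$, let $T(\nu)=\mathrm{KL}(\nu\|\bigotimes_k\nu_k)$ be its total correlation. With $I$ denoting mutual information, we have the standard identities

$$T(\nu)=\mathrm{KL}(\nu\|\mu)-\sum_k\mathrm{KL}(\nu_k\|\mu_k)=\sum_kI(\omega_k;\omega_{<k})=\sum_kI(\omega_k;\omega_{>k}).\tag{4}$$

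**Lemma 3.** *For every event $S$ with $\mu(S)=p>0$, there is a distribution $\nu$ supported on $S$ such that:*

*(a) $\sum_k\mathrm{KL}(\nu_k\|\mu_k)+4T(\nu)\le4\ln(1/p)$;*

*(b) for all $k\ne k'$ and all functions $\alpha(\omega_k)$ and $\beta(\omega_{k'})$, we have $\mathrm{Cov}_\nu(\alpha,\beta)\le\frac13\sqrt{\mathrm{Var}_\nu\alpha\ \mathrm{Var}_\nu\beta}$.*

**Proof.** By (4), the left side of (a) equals

$$\mathcal F(\nu)=4\,\mathrm{KL}(\nu\|\mu)-3\sum_k\mathrm{KL}(\nu_k\|\mu_k).$$

Let $\nu$ minimize this continuous function over the distributions on the finite set $S\cap\mathrm{supp}\,\mu$. The candidate $\mu(\cdot\mid S)$ has relative entropy $\ln(1/p)$ from $\mu$, which gives (a).

For (b), we may assume that $\alpha$ and $\beta$ have mean 0, variance 1 and covariance $\rho>0$. Let $g=\alpha+\beta$, and for each agent $m$ let $g_m=\mathbb E_\nu[g\mid\omega_m]$. For small $|\theta|$, the distribution $(1+\theta g)\nu$ is a candidate, with marginals $(1+\theta g_m)\nu_m$. The second derivative of $\mathcal F$ along this line is non-negative at $\theta=0$. That is,

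$$4\,\mathbb E_\nu g^2\ge3\sum_m\mathbb E_\nu g_m^2.$$

We have $\mathbb E_\nu g^2=2(1+\rho)$. By Cauchy–Schwarz, $\mathbb E_\nu g_k^2\ge(\mathbb E_\nu g\alpha)^2=(1+\rho)^2$, and likewise for $k'$. Hence $8(1+\rho)\ge6(1+\rho)^2$, so $\rho\le1/3$. ∎

### 5.4 The Guarantee

**Theorem 1.** *For every mission, target $U$ and joint policy $\pi$, there is a timetable $\tau$ with*

$$q_U(\tau)\ge P_U(\pi)^{16}.$$

**Proof.** Delete the methods outside $U$, and assume that $p=P_U(\pi)>0$. Apply Lemma 3 to the event that $\pi$ succeeds. Let $\tau_j$ be an integer median of $s_j$ under $\nu$, so that $\nu(s_j\ge\tau_j)\ge\frac12$ and $\nu(s_j\le\tau_j)\ge\frac12$.

Fix an agent $k$ and draw $\omega_k$ from $\nu_k$. Given $\omega_k$, draw two copies of $\omega_{<k}$ and two copies of $\omega_{>k}$ from their conditional distributions under $\nu$, all four independently. Call this collection $Y$. Let $\eta_Y$ be the distribution of $\omega_k$ given $Y$, and let $K_k=\mathbb E\,\mathrm{KL}(\eta_Y\|\mu_k)$. Conditional independence of the copies gives

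$$K_k=\mathrm{KL}(\nu_k\|\mu_k)+I(\omega_k;Y)\le \mathrm{KL}(\nu_k\|\mu_k)+2I(\omega_k;\omega_{<k})+2I(\omega_k;\omega_{>k}).$$

By (4) and Lemma 3(a),

$$\sum_kK_k\le4\ln(1/p).\tag{5}$$

We next define a set $J(Y)$ of methods of agent $k$. It contains every $i$ with $D_i=\Delta$. For each other $i$, fix a cross constraint $(i,l)$ with $\tau_l=D_i$. The collection $Y$ determines two copies of $s_l$, and we put $i$ in $J(Y)$ if at least one of them is at most $\tau_l$.

Since $\nu$ is supported on successes, $\omega_k$ almost surely respects the windows, and $f_i$ is almost surely at most each copy of $s_l$. Hence Lemma 2 applies to $\eta_Y$ and $J(Y)$. Averaging over $Y$ gives

$$K_k\ge\sum_{j\le i}w_{ji}\Pr\big(s_j\ge\tau_j,\ i\in J(Y)\big).\tag{6}$$

We claim that each probability in (6) is at least $1/4$. This is clear if $D_i=\Delta$. Otherwise let $E=\{s_j\ge\tau_j\}$ and $\zeta=\nu(s_l>\tau_l\mid\omega_k)$. The mean $m$ of $\zeta$ is at most $\frac12$. By Lemma 3(b),

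$$\mathrm{Var}\,\zeta=\mathrm{Cov}_\nu\big(\zeta,\mathbf 1[s_l>\tau_l]\big)\le\tfrac16\sqrt{\mathrm{Var}\,\zeta}.$$

So $\mathrm{Var}\,\zeta\le\frac1{36}$, and $\mathrm{Cov}(\mathbf 1_E,\zeta)\le\frac1{12}$ by Cauchy–Schwarz. The probability in question is

$$\mathbb E\big[\mathbf 1_E(1-\zeta^2)\big]=(1-m^2)\nu(E)-2m\,\mathrm{Cov}(\mathbf 1_E,\zeta)-\mathbb E\big[\mathbf 1_E(\zeta-m)^2\big]\ge\tfrac38-\tfrac1{12}-\tfrac1{36}>\tfrac14.$$

Consequently $c_1\le4K_k$ for every $B$. Letting $B\to\infty$ in (2) gives $q_{k,U}(\tau)\ge e^{-4K_k}$. Multiplying over the agents and using (5) proves the theorem. ∎

## 6. ONE TIMETABLE FOR ALL REWARDS

The timetable of Section 5 depends on the target, whereas the expected reward involves many targets. In single-window missions, quantiles of the unconditioned starting times serve all of them. Given a joint policy $\pi$ and $u\in(0,1)$, put

$$\theta_j(u)=\min\{t:\Pr(s_j\le t)\ge u\},\qquad\tau_j(u)=\max(\theta_j(u),EST_j).$$

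Then $\Pr(s_j\le\theta_j(u))\ge u$ and $\Pr(s_j\ge\theta_j(u))\ge1-u$.

**Theorem 2.** *Let $\pi$ be a joint policy for a single-window mission.*

*(a) For every $u\in(0,1)$ and every target $U$,*

$$1-q_U(\tau(u))\le\frac{4\,\epsilon_U(\pi)}{u(1-u)}.$$

*(b) Let $0<\epsilon<1/16$ and $u_0=2\sqrt\epsilon$. Draw $u$ from $[u_0,1-u_0]$ with density $2(1-u)/(1-2u_0)$. For every target $U$ with $\epsilon_U(\pi)\le\epsilon$,*

$$\mathbb E_u\big[-\ln q_U(\tau(u))\big]\le\frac{2\,\epsilon_U(\pi)}{(1-4\sqrt\epsilon)^2}.$$

**Proof.** Delete the methods outside $U$. Throughout, $s_j$ and $f_j$ are the times under $\pi$.

Define $v_k(\omega_k)=1$ if agent $k$ violates a window. Otherwise let $v_k$ be the largest value of $\Pr(s_l<f_i\mid\omega_k)$ over the cross constraints $(i,l)$ with $i\in M_k$, or 0 if there are none. Given $\omega_k$, the policy $\pi$ fails with probability at least $v_k$.

Let $Z_k(u)=\{v_k\ge u\}$. Let $N_k(u)$ be the event that agent $k$, with the same durations, does not keep $\tau(u)$ under $\pi^{\tau(u)}$. Both events depend only on $\omega_k$.

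**Step 1: Waiting is paid for only once.** We show that

$$\Pr\big(N_k(u)\cap Z_k(u)\big)\ge(1-u)\Pr\big(N_k(u)\big).\tag{7}$$

Under $\pi^{\tau(u)}$, method $i$ of the chain finishes at $\max_{a\le i}(\tau_a(u)+d_a+\dots+d_i)$. Thus $N_k(u)$ occurs exactly when there are $a\le i$ with

$$\tau_a(u)+d_a+\dots+d_i>\min(LET_i,D_i).$$

Partition $N_k(u)$ according to the largest such $a$. The part with index $a$ depends only on $d_a,d_{a+1},\dots$, so it is independent of $s_a$. Given this part, $s_a\ge\theta_a(u)$ with probability at least $1-u$.

When that happens, either $s_a<EST_a$, or $s_a\ge\tau_a(u)$ and hence $f_i>\min(LET_i,D_i)$. So either a window is violated, or $f_i>\theta_l(u)$ for some cross constraint $(i,l)$. In both cases $v_k\ge u$, which proves (7).

**Step 2: Combining the agents.** We show that

$$\Pr\Big(\bigcup_kZ_k(u)\Big)\le4\,\epsilon_U(\pi)/u.\tag{8}$$

Color the agents red or blue by independent fair coins. Consider the event that some red agent has $v_k\ge u$, witnessed by a window violation or by a constraint leading to a blue agent. Its probability is at least a quarter of the left side of (8). It is determined by the colors and the red durations. Given any colors and red durations for which it occurs, $\pi$ fails with probability at least $u$. This proves (8).

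Now partition $\bigcup_kN_k(u)$ according to the first agent $k$ for which $N_k(u)$ occurs. Independence and (7) give

$$\Pr\Big(\bigcup_kZ_k(u)\Big)\ge(1-u)\big(1-q_U(\tau(u))\big).$$

Together with (8), this proves (a).

**Step 3: Averaging over the quantile.** By (8), $\Pr(\bigcup_kZ_k(u_0))\le u_0$. For each $k$, consider the event that $\pi$ fails and that $k$ is the only agent with $v_k\ge u_0$. These events are disjoint. Given an $\omega_k$ with $v_k\ge u_0$, the $k$-th event has probability at least $v_k-u_0$, by independence. Hence

$$\epsilon_U(\pi)\ge\sum_k\mathbb E(v_k-u_0)^+=\int_{u_0}^1\sum_k\Pr(Z_k(u))\,du.$$

By (7) and the union bound, $1-q_U(\tau(u))\le\sum_k\Pr(Z_k(u))/(1-u)$. Therefore

$$\mathbb E_u\big[1-q_U(\tau(u))\big]\le\frac{2\,\epsilon_U(\pi)}{1-2u_0}.$$

On the range of $u$, part (a) gives $q_U(\tau(u))\ge1-u_0/(1-u_0)\ge1-2u_0$. Since $-\ln q\le(1-q)/q$, part (b) follows. ∎

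**Corollary 1.** *For every joint policy $\pi$ of a single-window mission, some timetable has $\mathrm{Loss}(\pi^\tau)\le16\,\mathrm{Loss}(\pi)$. If $\pi$ completes each rewarded method with probability at least $1-\epsilon$, where $0<\epsilon<1/16$, the factor can be taken to be $2/(1-4\sqrt\epsilon)^2$.*

**Proof.** We have $\epsilon_{U_j}(\pi^\tau)\le1-q_{U_j}(\tau)\le-\ln q_{U_j}(\tau)$. For the first claim, sum Theorem 2(a) with $u=\frac12$ and weights $r_j$. For the second, sum Theorem 2(b) and choose the best $u$. ∎

## 7. COMPUTING THE BEST TIMETABLE

So far, our timetables were derived from a good joint policy, which a planner does not have. We now optimize over timetables directly.

Call $p_j$ *log-concave* if the positive terms of $p_j(0),\dots,p_j(\Delta)$ are consecutive and $p_j(t)^2\ge p_j(t-1)p_j(t+1)$ for $0<t<\Delta$. A non-negative function $F$ on a box of integer vectors is *log-supermodular* if $F(x\vee y)F(x\wedge y)\ge F(x)F(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Products preserve this property. So does summing out a coordinate, by the four functions theorem [1], [14].

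It suffices to consider timetables in the box $\mathcal T=\prod_j[EST_j,\Delta]$, because lowering a larger $\tau_j$ to $\Delta$ cannot decrease any $q_U$.

**Lemma 4.** *In a single-window mission with log-concave durations, every $q_U$ is log-supermodular on $\mathcal T$.*

**Proof.** It is enough to treat one agent. For $0\le s,t\le\Delta$, Equation (1) becomes

$$\Phi_j(s,\tau)=\sum_{f=0}^\Delta p_j(f-s)\,\mathbf 1\big[f\le\min(LET_j,D_j(\tau))\big]\,V_{j+1}(f,\tau),$$

$$V_j(t,\tau)=\Phi_j(\max(t,\tau_j),\tau).$$

By backward induction, both functions are non-increasing in their first argument. We show that they are also log-supermodular in all arguments jointly.

**Induction base:** $V_{n+1}=1$.

**Induction step:** The factor $p_j(f-s)$ is log-supermodular by log-concavity. The indicator is log-supermodular because its support is closed under $\vee$ and $\wedge$. Hence $\Phi_j$ is log-supermodular.

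For $x=(t,\tau)$, write $\sigma(x)=\max(t,\tau_j)$. For $y=(t',\tau')$ we have $\sigma(x\vee y)=\sigma(x)\vee\sigma(y)$ and $\sigma(x\wedge y)\le\sigma(x)\wedge\sigma(y)$. Since $\Phi_j$ is non-increasing in $s$,

$$V_j(x\vee y)V_j(x\wedge y)\ge\Phi_j\big(\sigma(x)\vee\sigma(y),\tau\vee\tau'\big)\,\Phi_j\big(\sigma(x)\wedge\sigma(y),\tau\wedge\tau'\big)\ge V_j(x)V_j(y).$$

Finally, $q_{k,U}(\tau)=V_1(0,\tau)$. ∎

In the next theorem, probabilities and rewards are rational. "Polynomial" means polynomial in $|M|$, $\Delta$, the input length and, where a tolerance $\gamma\in(0,1)$ appears, $\log(1/\gamma)$.

**Theorem 3.** *Consider single-window missions with log-concave durations.*

*(a) For any target $U$, a timetable maximizing $q_U$ can be found in polynomial time. If $1-\epsilon^*=\max_\pi P_U(\pi)$, then $P_U(\pi^\tau)\ge(1-\epsilon^*)^{16}$. If $\epsilon^*<1/16$, then also $\epsilon_U(\pi^\tau)\le2\epsilon^*/(1-4\sqrt{\epsilon^*})^2$.*

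*(b) In polynomial time one can find a timetable such that*

$$\mathrm{Loss}(\pi^\tau)\le\frac{2\,\mathrm{Loss}(\pi)}{(1-4\sqrt\epsilon)^2}+\gamma$$

*for every $0<\epsilon<1/16$ and every $\pi$ that completes each rewarded method with probability at least $1-\epsilon$.*

*(c) If $h$ methods have positive reward, then in $2^h$ times polynomial time one can find a timetable with $\mathrm{Loss}(\pi^\tau)\le32\min_\pi\mathrm{Loss}(\pi)+\gamma$.*

**Proof.** Let $\Psi$ be a positively weighted sum of polynomially many functions $-\ln q_U$. We first show how to minimize $\Psi$ over $\mathcal T$ within a given tolerance. We use the following result [17]. A rational submodular function, given by an oracle on a family of sets closed under union and intersection, can be minimized in polynomial time. The family is specified by its smallest member, its largest member, and the smallest member containing each element.

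The value $q_U(\tau)$ is positive exactly when $\pi^\tau$ keeps the timetable with all durations at their minimum values $\underline d_j$. So the timetables with $\Psi<\infty$ are described by difference constraints, which bound sums $\tau_a+\underline d_a+\dots+\underline d_i$ by $LET_i$ or by some $\tau_l$. If there is no such timetable, we return an arbitrary one.

Encode $\tau$ as the set $X=\{(j,t):EST_j<t\le\tau_j\}$. Then $\vee$ and $\wedge$ become union and intersection. The description of the family is computed by shortest paths, and $\Psi$ is submodular on it by Lemma 4.

Each $q_U(\tau)$ is computed exactly by (1). Let $\hat\Psi$ be a rational approximation of $\Psi$ within $\gamma'$. For non-nested sets,

$$|X\cup X'|^2+|X\cap X'|^2-|X|^2-|X'|^2\ge2.$$

Hence $\hat\Psi(X)-2\gamma'|X|^2$ is exactly submodular. Its minimizer minimizes $\Psi$ within $2\gamma'(1+|M|^2\Delta^2)$.

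(a) Take $\Psi=-\ln q_U$. The values of $q_U$ have a common denominator of polynomial length, so an exponentially small tolerance gives an exact maximizer. The bounds follow from Theorems 1 and 2(b).

(b) Take $\Psi=-\sum_{r_j>0}r_j\ln q_{U_j}$, which is at least $\mathrm{Loss}(\pi^\tau)$, and apply Theorem 2(b).

(c) For each set $H$ of rewarded methods, minimize

$$-\sum_{j\in H}r_j\ln q_{U_j}(\tau)+\sum_{j\notin H}r_j.$$

Each of these is an upper bound on $\mathrm{Loss}(\pi^\tau)$. Return the timetable with the best bound, up to the tolerance. For the analysis, let $\epsilon_j$ be the value of $\epsilon_{U_j}$ under an optimal policy. Take $H$ to be the rewarded methods with $\epsilon_j\le1/32$, and take that policy's timetable $\tau(\frac12)$. For $j\in H$, Theorem 2(a) gives $1-q_{U_j}\le16\epsilon_j\le\frac12$, and so $-\ln q_{U_j}\le32\epsilon_j$. For $j\notin H$ we have $r_j\le32r_j\epsilon_j$. ∎

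## 8. LIMITS OF THE GUARANTEES

This section has two parts. Part 1 shows that the factor 2 is exact. Part 2 shows that Theorem 3(a) needs an assumption on the distributions.

**Part 1:** The example is a tree of agents, each of which behaves like a queue.

**Theorem 4.** *For every $C<2$ and $\epsilon>0$, there are a single-window mission and a joint policy $\pi$ with $\epsilon_M(\pi)\le\epsilon$ such that every timetable has $1-q_M(\tau)>C\,\epsilon_M(\pi)$. In particular, the exponent in Theorem 1 cannot be less than 2.*

**Proof.** Fix $\rho\in(0,1)$ and integers $n,L\ge2$. Each agent has $n$ methods, whose earliest starting times are spaced 2 apart. For $j<n$, the duration of method $j$ is $2+\xi_j$, where $\xi_j=1$ with probability $\rho/(1+\rho)$ and $\xi_j=-1$ otherwise.

Call $s_j-EST_j$ the *lateness* of method $j$. Under $\pi^\tau$ with offsets $y_j=\tau_j-EST_j\ge0$, the lateness of the last method is

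$$z_n(y)=\max_{j\le n}\,(y_j+\xi_j+\dots+\xi_{n-1}).$$

Write $z_j$ for the lateness of method $j$ when $y=0$. Let $\sigma_j$ be the probability that $j$ is the largest maximizing index in $z_n(0)$. Using that same index in $z_n(y)$ gives

$$\mathbb E\,z_n(y)\ge\mathbb E\,z_n+\sum_j\sigma_jy_j.\tag{9}$$

Arrange the agents in a complete $n$-ary tree with $L$ levels. The root has weight 1, and the $j$-th child of an agent of weight $W$ has weight $\sigma_jW$. Each level has total weight 1. The last method of an agent of weight $W$ takes each of the durations $2,\dots,n+1$ with probability $\delta W$, and otherwise takes duration 1.

The last method of the $j$-th child precedes method $j$ of its parent. We shift the agents in time so that the parent's $EST_j$ equals the child's $EST_n+n+1$, with all times non-negative. Every $LET$ equals $\Delta$, which is the root's $EST_n+n+1$. Let $\delta\le1/(\Delta+n)$.

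Suppose that a last method has lateness $z$ and must finish by its own $EST+n+1+y$. It misses this time with probability $\delta W(z-y)^+$ if $z-y\le n$, and with probability 1 otherwise.

Let $\pi$ be the policy with all offsets zero. Then every lateness is below $n$, and only the root's last method can violate a window. By the union bound,

$$\epsilon_M(\pi)\le\delta\big(\mathbb E\,z_n+(L-1)g_n\big),\qquad g_n=\sum_j\sigma_j\,\mathbb E(z_n-z_j')^+,$$

where $z'$ is an independent copy of $z$.

Now take any timetable in $\mathcal T$. Every lateness is then at most $\Delta+n$. For a given agent, let $y^{\rm out}$ be the offset of the parent's method that it enables, with $y^{\rm out}=0$ for the root. By (9), the agent fails to keep the timetable with probability at least

$$\delta W\Big(\mathbb E\,z_n+\sum_j\sigma_jy_j-y^{\rm out}\Big).$$

In the sum over all agents, each term containing $y^{\rm out}$ cancels a term of the parent. The remaining offsets belong to the leaves and are non-negative. The sum is therefore at least $\delta L\,\mathbb E z_n$, and

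$$1-q_M(\tau)\ge1-e^{-\delta L\,\mathbb E z_n}.$$

For large $L$, and then small $\delta$, the ratio of our two bounds is arbitrarily close to $\mathbb E z_n/g_n$.

It remains to let $n$ grow. By time reversal, $z_j$ is distributed as the maximum of a random walk with steps $\xi$ over its first $j-1$ steps. This increases to the overall maximum $Z$, which satisfies $\Pr(Z\ge x)=\rho^x$. The overall maximum is attained at a finite time, so the weights $\sigma_j$ concentrate on indices with $n-j$ bounded. Hence, for an independent copy $Z'$,

$$\mathbb E z_n\to\frac\rho{1-\rho},\qquad g_n\to\mathbb E Z-\mathbb E\min(Z,Z')=\frac\rho{1-\rho^2}.$$

The ratio tends to $1+\rho$, which exceeds $C$ for $\rho$ near 1. The last claim follows from $1-p^C\le C(1-p)$ for $C\ge1$. ∎

**Part 2:** For general durations we adapt Svensson's connection between vertex deletion and project scheduling [18]. In DAG Vertex Deletion, one must delete as few vertices as possible from an acyclic graph so that no path with $\kappa$ vertices remains. Svensson proved that, under the Unique Games Conjecture, this is NP-hard to approximate within any factor below $\kappa$, for each fixed $\kappa\ge2$.

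**Theorem 5.** *Assume the Unique Games Conjecture, and let $P^*=\max_\pi P_M(\pi)$. For every constant $C\ge1$, it is NP-hard to find a joint policy with $P_M(\pi)\ge(P^*)^C$. It is also NP-hard to find one with $\epsilon_M(\pi)\le C(1-P^*)$. This holds for single-window missions with polynomial horizon and durations that take at most two values.*

**Proof.** Number the vertices $1,\dots,N$ in topological order, with $N>C$. Put $\delta=1/N^2$ and $\Delta=(N+2)\kappa$. We create the following methods, each with its own agent:

- For each vertex $v$, a method with window $[v\kappa,(v+2)\kappa-1]$. Its duration is $\kappa+1$ with probability $\delta$, and 0 otherwise.
- For each arc $(v,w)$, a method that follows $v$ and precedes $w$. It has window $[0,\Delta]$ and fixed duration $(w-v-1)\kappa$.

A joint policy is now a list of starting times. Write $s_v=v\kappa+x_v$. If its success probability is positive, then all $x_v\ge0$. That probability is then $(1-\delta)^{|T|}$, where $T$ is the set of vertices whose long duration breaks a constraint. For $v\notin T$ we have $x_v\le\kappa-2$, and $x_w\ge x_v+1$ for every arc $(v,w)$. So $T$ meets every path with $\kappa$ vertices.

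Conversely, let $T$ meet all such paths. Let $x_v$ be the largest number of vertices on a path that avoids $T$ and ends at an in-neighbor of $v$, or 0 if there is none. Start method $v$ at $v\kappa+x_v$ and method $(v,w)$ at $(v+1)\kappa+x_w$. This policy succeeds whenever all vertices of $T$ have their short duration.

Thus $P^*=(1-\delta)^{OPT}$, where $OPT$ is the size of a smallest deletion set. The first guarantee would give $|T|\le C\cdot OPT$. The second would give $|T|\le2C\cdot OPT$, because $t\delta/2\le1-(1-\delta)^t\le t\delta$ for $0\le t\le N$. Choosing $\kappa>2C$ completes the proof. ∎

## 9. CONCLUSIONS

An optimal policy for a DEC-MDP with temporal constraints may use an agent's whole history to guess how far its teammates have progressed. We showed that one agreed time per method can replace this reasoning, at a price that is independent of the size of the mission. For single-window missions with log-concave durations, this gives a polynomial-time algorithm for mission success with a guarantee against the global optimum.

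The best exponent in Theorem 1 lies between 2 and 16, and we have not determined it. Theorem 4 concerns the certified probability, and the true performance of a timetable policy may be better. Our results on sums of rewards assume single windows and bound the reward lost, not the reward earned. All our results use the fact that failure is final. They do not cover models in which an agent can retry a premature start and so learn about its teammates.

Turning to related work, temporal decoupling was introduced by Hunsberger [12] for deterministic networks and made distributed by Boerkoel and Durfee [8]. It was extended to interval-bounded uncertainty in [9] and [19]. Risk-bounded scheduling of probabilistic temporal networks [11] optimizes within a class of static schedules. These works do not bound the success probability lost relative to arbitrary decentralized policies. Begen and Queyranne [3] used discrete convexity to minimize expected cost in appointment scheduling, and Section 7 follows the same algorithmic route for a different objective.

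Several of our techniques have precedents. The question of how to split a value function without overestimating it comes from [15]. Lemma 1 is a continuous version of the classical rule of charging marginal costs in a fixed order. Lemma 3 is in the spirit of wringing [10] and correlation rounding [13], [16], and its passage from an entropy inequality to maximal correlation is standard (see [4]). Step 1 of Theorem 2 is the argument behind the maximal inequalities of Lévy and Ottaviani (see [5] for inequalities of this kind), run backward in time.
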